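# A Two-Phase Method for Second-Order Conic-Constrained Quadratic Programming without Convexity or Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a quadratic function that is bounded below over a product of second-order cones. Goldberg and Leyffer proved finite active-set identification and quadratic convergence of a two-phase method for convex, strictly complementary instances. We give a two-phase method that needs neither hypothesis, and needs no second-order condition, error bound, or isolated solution in their place.

The method depends on a vector parameter. For almost every value of this parameter, and in exact arithmetic, it takes finitely many projected-gradient steps, and the objective values and optimality residuals converge R-quadratically. If the iterates are bounded, they converge Q-quadratically to a KKT pair, whose active set is identified after finitely many iterations. Boundedness is automatic when the level sets are bounded or the problem is convex and solvable.

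Each late iteration needs one matrix factorization and a fixed number of solves. Our bound on this number is linear in the dimension for one cone and any number of bounds, and exponential in the number of cones. The method also converges R-quadratically to a stationary point under additional linear constraints with a nonempty bounded feasible set, without a constraint qualification.

**Keywords: Conically Constrained Quadratic Program, Nonconvex Optimization, Degeneracy, Active-Set Identification.**

**AMS-MSC2020: 90C20, 90C26, 65H20**

## 1 Introduction

Two-phase methods combine inexpensive projected-gradient steps, which locate the active constraints, with a faster local iteration. They are well established for bound constraints; see Moré and Toraldo [18]. Goldberg and Leyffer [9] carried them over to second-order cones. For a convex objective, and assuming strict complementarity at every solution, they showed that the active set is found in finitely many steps [9, Proposition 1], and they deduced quadratic convergence of their Newton phase. They left nonconvex objectives and linear constraints for future work. Here we treat both, and we remove strict complementarity.

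For $w\in\mathbb R^n$ write $w=(\bar w,w_n)$, and let $\mathcal Q_n=\{w \mid \|\bar w\|\le w_n\}$, so that $\mathcal Q_1=\mathbb R_+$. Split $z\in\mathbb R^N$ into blocks $z[\ell]\in\mathbb R^{n_\ell}$, $\ell=1,\dots,m$, and put $\mathcal Q=\mathcal Q_{n_1}\times\dots\times\mathcal Q_{n_m}$. The problem is

$$\min\ q(z)\equiv g^Tz+\tfrac12z^TGz\quad\text{subject to}\quad z\in\mathcal Q, \tag{1}$$

where $G$ is any symmetric matrix. We exclude the trivial case $q\equiv0$. A Karush-Kuhn-Tucker (KKT) pair is a solution of

$$Gz+g-\nu=0,\qquad z\in\mathcal Q,\quad \nu\in\mathcal Q,\quad z^T\nu=0. \tag{2}$$

As in [9], the active sets at $z\in\mathcal Q$ are $\mathcal A_0(z)=\{\ell\mid z[\ell]=0\}$ and $\mathcal A_+(z)=\{\ell\mid z[\ell]_{n_\ell}=\|\overline{z[\ell]}\|>0\}$. Errors $\delta_k\to0$ converge *Q-quadratically* if $\delta_{k+1}=O(\delta_k^2)$, and *R-quadratically* if $\delta_k=O(\theta^{2^k})$ for some $\theta\in(0,1)$.

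**Degenerate Problems and Newton's Method.** Once convexity is dropped, even strict complementarity does not make the Newton system nonsingular.

**Example 1.** *Let $\mathcal Q=\mathcal Q_3$, $G=\operatorname{diag}(-2,0,4)$, and $g=(0,-2,-2)^T$. Then*

$$q(z)+2=(z_3^2-z_1^2-z_2^2)+(z_2-1)^2+(z_3-1)^2 .$$

*The unique minimizer is $(0,1,1)$, and its multiplier $(0,-2,2)$ is strictly complementary. The Hessian of the Lagrangian is $\operatorname{diag}(0,0,4)$, which annihilates the tangent direction $(1,0,0)$. Along the feasible curve $(x,1,\sqrt{1+x^2})$ the objective grows like $x^4/4$.*

Chaining $m$ constraints of the form $x_i^2\le x_{i+1}$ makes the order of growth exponential in $m$. Hence no fixed Hölder error bound covers (1). The infimum may also be unattained, as for $z_1^2-2z_1+z_3-z_2$ over $\mathcal Q_3$.

Existing local theories restrict such behavior. Kanzow, Ferenczi, and Fukushima [10] and Mohammad-Nezhad and Terlaky [17] obtain quadratic convergence without strict complementarity, but under nondegeneracy conditions. Luo and Wächter [15] also assume nondegeneracy. Superlinear convergence to nonisolated solutions is known under a Lipschitz error bound [4], or under a Hölder error bound with a restricted exponent [1, 12]. Recent linear rates for first-order methods concern convex problems and assume strict complementarity [6, 14] or metric subregularity [5].

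For polynomial equations, deflation restores quadratic convergence at isolated singular roots [11, 13]. Elimination methods solve any semialgebraic problem with doubly logarithmic dependence on the accuracy, at a cost exponential in the number of variables [22].

The work closest to ours extrapolates along a path in a fractional power of its parameter. This idea underlies the power-series endgame of Morgan, Sommese, and Wampler [20] and the high-order infeasible interior-point methods of Stoer, Wechs, and Mizuno [24]. Mohammad-Nezhad, Sampourmahani, and Terlaky [16] recently used it to obtain superlinear convergence for strictly feasible semidefinite programs without strict complementarity. Their theorem requires an admissible fractional exponent to be given, and it assumes a uniform regularity condition on the predictor. We adopt the extrapolation idea. In our setting we prove the required uniformity, the algorithm finds the exponent itself, and the problem need not be convex.

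**Outline of Algorithm.** We add $\frac t2\|z-a\|^2$ to the objective and square $t$ at every iteration. The *anchor* $a$ is generic, as in probability-one homotopies [3] and in the study of generic linear perturbations [7].

Each iteration first tries a Newton step of adaptive order and falls back on projected-gradient steps if it fails. The analysis rests on the fact that an approximate stationary point for the anchor $a$ is an exact one for a nearby anchor. Near a generic anchor, all stationary points lie on finitely many disjoint branches with uniform fractional power expansions. We show that the Newton step eventually stays on one branch, however ill-conditioned its matrix becomes.

Theorem 1 is the main result. If $q$ is bounded below, then for almost every anchor only finitely many projected-gradient steps are taken. Bounded iterates converge Q-quadratically to a KKT pair and identify its active set. Each late iteration uses one factorization of order $N$ and $8e+1$ solves, where the integer $e$ is constant and

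$$e\le\bar e\equiv\prod_{\ell:\,n_\ell\ge2}2n_\ell . \tag{3}$$

Every convex instance that has a solution is covered, and in particular every instance treated by [9, Proposition 1]. Like that proposition, our results are asymptotic and assume exact arithmetic. We do not bound the number of projected-gradient steps.

**Beyond Conic Constraints.** The same algorithm applies to

$$\min\ q(z)\quad\text{subject to}\quad z\in\mathcal F\equiv\{z\in\mathcal Q\mid Az=b\}. \tag{4}$$

We develop it for (4), and regard (1) as the case $A=0$, $b=0$. Our standing assumption is the following.

**Assumption 1.** *The set $\mathcal F$ is nonempty, and $q(z)+\rho\|Az-b\|^2$ is bounded below on $\mathcal Q$ for some $\rho>0$.*

For (1) this says only that $q$ is bounded below on $\mathcal Q$. The algorithm does not use $\rho$.

**Outline.** Section 2 describes the branches and the two kinds of steps. Section 3 states the algorithm and proves the main theorem. Section 4 treats linear constraints, and Section 5 concludes.

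## 2 Projected-Gradient and Newton Steps for a Regularized Problem

### 2.1 Projection and the Optimality Equation

Let $P$ be the Euclidean projection onto $\mathcal Q$. On a single cone it is the identity on $\mathcal Q_n$, is zero on $-\mathcal Q_n$, and elsewhere equals

$$\tfrac12(\|\bar w\|+w_n)\,(\bar w/\|\bar w\|,\,1). \tag{5}$$

Call $w\in\mathbb R^N$ *regular* if none of the numbers $w[\ell]_{n_\ell}\pm\|\overline{w[\ell]}\|$ vanishes. The map $P$ is semialgebraic, nonexpansive, positively homogeneous, and analytic near regular points. By Moreau's decomposition, $w\mapsto(P(w),P(-w))$ is a bijection onto the orthogonal pairs in $\mathcal Q\times\mathcal Q$, with inverse $(z,\nu)\mapsto z-\nu$.

For $t>0$ and $a\in\mathbb R^N$ define

$$q_{t,a}(z)=q(z)+\frac1{2t}\|Az-b\|^2+\frac t2\|z-a\|^2 .$$

We associate with $(w,t)$ the complementary pair

$$z=P(w)/t,\qquad \nu=P(-w)/t, \tag{6}$$

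and we use a scaled form of Robinson's normal map [23]:

$$H_a(w,t)=t\big(\nabla q_{t,a}(z)-\nu\big)=\Big(G+tI+\tfrac1tA^TA\Big)P(w)-P(-w)+tg-A^Tb-t^2a .$$

Thus $H_a(w,t)=0$ exactly when (6) is a KKT pair for minimizing $q_{t,a}$ over $\mathcal Q$. For $t\le1$, the map $H_a(\cdot,t)$ is Lipschitz with constant $O(1/t)$. Moreover, for every $w$,

$$H_{a'}(w,t)=0\iff a'=a+t^{-2}H_a(w,t). \tag{7}$$

**Lemma 1.** *Let $0<t\le\min\{1,1/(4\rho)\}$, and let $a$ range over a bounded set. Then $w$ and $Az$ are uniformly bounded over the zeros of $H_a(\cdot,t)$. If $A=0$ and $b=0$, these zeros also satisfy*

$$q(z)\le-\tfrac t2\|z\|^2+\tfrac t2\|a\|^2. \tag{8}$$

*Proof.* Assumption 1, applied along rays, gives $z^TGz+2\rho\|Az\|^2\ge0$ on $\mathcal Q$. At a zero of $H_a(\cdot,t)$ we have $z^T\nabla q_{t,a}(z)=0$. Multiplying this equation by $t$ and using $2\rho t\le\frac12$ yields

$$\tfrac12\|Az\|^2+\|tz\|^2\le b^TAz+(ta-g)^T(tz).$$

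Hence $Az$ and $tz$ are bounded. So are $t\nu=G(tz)+tg+A^T(Az-b)+t^2(z-a)$ and $w=tz-t\nu$.

If $A=0$ and $b=0$, the same equation gives $q(z)=-\frac12z^TGz-t\|z\|^2+ta^Tz$, which implies (8). $\square$

### 2.2 The Branches of Stationary Points

The next lemma is a Puiseux theorem with parameters, in the spirit of Pawłucki [21]. We use two standard facts [2, Chapter 2]. Semialgebraic maps do not increase dimension, and a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

**Lemma 2.** *For almost every $a\in\mathbb R^N$ there are a set $\Omega=(0,\varepsilon)\times B$, with $B$ an open ball centered at $a$, an integer $E\ge1$, and finitely many analytic maps $\Phi:\Omega\to\mathbb R^N$, called branches, with the following properties.*

*(i) For $(t,a')\in\Omega$, the values $\Phi(t,a')$ are distinct and are exactly the zeros of $H_{a'}(\cdot,t)$. Each is regular, and the Jacobian $\partial_wH$ is nonsingular there.*

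*(ii) Let $Z=P(\Phi)/t$, and let $f$ be one of $\Phi$, $Z$, and $q(Z)$. Then $s^{2E}f(s^E,a')$ extends holomorphically to a complex neighborhood of $(0,a)$. Consequently,*

$$f(t,a')=\sum_{\gamma\in\frac1E\mathbb Z,\ \gamma\ge-2}c_\gamma(a')\,t^\gamma .$$

*For $f=\Phi$, the coefficients with $\gamma<0$ vanish.*

*(iii) Each coefficient $c_\gamma$ either vanishes identically or is nonzero at $a$.*

*Proof.* Let $\Sigma=\{(w,t,a')\mid t>0,\ H_{a'}(w,t)=0\}$. By (7), $\Sigma$ is the graph of a semialgebraic function of $(w,t)$, so it has dimension $N+1$.

Consider the map $(w,t)\mapsto(t,t^{-2}H_0(w,t))$. The points with $w$ not regular form a set of dimension at most $N$, and so does their image. The points with $w$ regular and $\partial_wH$ singular are critical, so their image is null by Sard's theorem. Both images therefore lie in the zero set of a nonzero polynomial $\Delta_0(t,a')$.

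Let $\xi$ be one of the $2N$ coordinates of $(P(w),P(-w))$. The triples $(t,a',\xi)$ arising from $\Sigma$ form a subset of $\mathbb R^{N+2}$ of dimension at most $N+1$. They therefore satisfy a nonzero polynomial equation $p(t,a',\xi)=0$. After multiplying by $\xi$ and removing repeated factors, we may assume that $p$ is squarefree and has positive degree in $\xi$.

Let $\Delta$ be the product of $\Delta_0$ and of the leading coefficients and discriminants, with respect to $\xi$, of these $2N$ polynomials. Then $\Delta\not\equiv0$, and we can write $\Delta=t^\kappa\Delta_1$ with $\Delta_1(0,\cdot)\not\equiv0$.

Fix $a$ with $\Delta_1(0,a)\ne0$. Choose a complex polydisc about $(0,a)$ on whose closure $\Delta_1$ has no zero. Choose $\Omega$ inside it, with $\varepsilon$ small enough for Lemma 1.

Over $\Omega$, the projection $\Sigma\to\Omega$ is a local analytic diffeomorphism by the implicit function theorem. It is proper by Lemma 1. It is onto because $q_{t,a'}$ is coercive on $\mathcal Q$. It is thus a finite covering of a convex set, and hence a disjoint union of graphs. This proves (i).

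On the polydisc with $\{t=0\}$ removed, the complex roots of each $p$ are simple and form a finite covering. The fundamental group of this domain is $\mathbb Z$. Hence, for a suitable $E$, the substitution $t=s^E$ makes all roots single-valued holomorphic functions of $(s,a')$ for $s\ne0$. The leading coefficient of $p$ is a power of $t$ times a function without zeros, so the roots have at most poles at $s=0$.

Along a branch, $\xi$ is a continuous root on the connected set $\Omega$, so it equals one of these functions. It is bounded by Lemma 1. Its Laurent coefficients of negative order therefore vanish for real $a'$, and hence identically. Thus $P(\Phi)$ and $P(-\Phi)$ are holomorphic in $(s,a')$, which gives (ii).

Finally, countably many of the balls $B$ cover the set $\{a\mid\Delta_1(0,a)\ne0\}$, whose complement is null. On each ball there are countably many coefficients $c_\gamma$, all analytic. Remove the zero sets of those that are not identically zero. This removes a null set, and (iii) holds at each remaining point after we shrink a ball around it. $\square$

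From now on we fix an anchor $a$ as in Lemma 2 and write $H=H_a$. We say that $\gamma$ *occurs* in $f$ if $c_\gamma(a)\ne0$. Let $\gamma_0$ be the least exponent that occurs in a nonzero $f$. By (ii) and (iii), as $t\downarrow0$ with $\|a'-a\|\le t$,

$$f(t,a')=t^{\gamma_0}\big(c_{\gamma_0}(a)+O(t^{1/E})\big). \tag{9}$$

If no negative exponent occurs, then also

$$f(t,a')=f(t,a)+O(t)=c_0(a)+O(t^{1/E}). \tag{10}$$

The *index* of a branch $\Phi$ is the least positive integer $e$ such that $e\gamma\in\mathbb Z$ for every $\gamma\le8$ that occurs in $\Phi$.

**Lemma 3.** *The index of every branch is at most $\bar e$.*

*Proof.* Let $r$ be the least common denominator of the exponents of $z(t)=Z(t,a)$, and let $\nu=\nabla q_{t,a}(z)$. Since $\Phi=t(z-\nu)$, the index divides $r$.

By regularity and connectedness, the blocks fall into three classes that are constant along the branch:

- On $I_0$, $z[\ell]=0$ and $\nu[\ell]$ is interior.
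- On $I_1$, $z[\ell]$ is interior and $\nu[\ell]=0$.
- On $I_+$, both are nonzero boundary points. Here $n_\ell\ge2$ and $\nu[\ell]=\lambda_\ell Rz[\ell]$, with $R=\operatorname{diag}(-I,1)$ and $\lambda_\ell=\nu[\ell]_{n_\ell}/z[\ell]_{n_\ell}>0$.

With the blocks in $I_0$ fixed at zero, $(z,\lambda)$ solves the square polynomial system

$$\begin{aligned}\nabla q_{t,a}(z)[\ell]&=0 &&(\ell\in I_1),\\ \nabla q_{t,a}(z)[\ell]&=\lambda_\ell Rz[\ell],\qquad z[\ell]^TRz[\ell]=0 &&(\ell\in I_+).\end{aligned} \tag{11}$$

This solution is nonsingular. To see this, let $(\dot z,\dot\lambda)$ be a null vector of the Jacobian, and put $\dot\nu=\nabla^2q_{t,a}\dot z$. The linearized equations say that $(\dot z,\dot\nu)$ is the velocity of a smooth curve of complementary pairs through $(z,\nu)$, with the same three classes. Differentiating Moreau's decomposition along this curve gives

$$P'(\Phi)(\dot z-\dot\nu)=\dot z,\qquad \partial_wH\,(\dot z-\dot\nu)=\nabla^2q_{t,a}\dot z-\dot\nu=0.$$

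Lemma 2(i) gives $\dot z-\dot\nu=0$. Hence $\dot z=\dot\nu=0$, and then $\dot\lambda=0$.

Now $z$ and $\lambda$ are convergent Laurent series in $t^{1/r}$. Multiplying $t^{1/r}$ by the $r$th roots of unity produces $r$ series, which are distinct by the minimality of $r$. Each solves (11), with a Jacobian determinant that is a nonzero series. For small $t>0$, system (11) thus has at least $r$ isolated complex solutions.

We apply the multihomogeneous Bézout theorem [19], with one group for the $n$ free coordinates of $z$ and one group for each $\lambda_\ell$. It bounds the number of isolated solutions by the coefficient of $\zeta^n\prod_{\ell\in I_+}\eta_\ell$ in

$$\prod_{\ell\in I_1}\zeta^{n_\ell}\prod_{\ell\in I_+}2\zeta(\zeta+\eta_\ell)^{n_\ell}.$$

This coefficient is $\prod_{\ell\in I_+}2n_\ell\le\bar e$. $\square$

### 2.3 Phase I: Projected-Gradient Steps

For $k\ge0$ let

$$t_k=2^{-2^k},\qquad \tau_k=(1-2^{-k})\,t_k^3 .$$

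Thus $t_{k+1}=t_k^2$. The first phase seeks a point with $\|H(w,t_k)\|\le\tau_k$.

**Algorithm 1** PG$(z,k)$

> **Input:** $z\in\mathcal Q$ and $k\ge1$. Set $t=t_k$ and choose $L\ge\|G\|+t+\|A\|^2/t$.
>
> 1. Set $z^+=P(z-\nabla q_{t,a}(z)/L)$ and $\nu^+=\nabla q_{t,a}(z)+L(z^+-z)$.
> 2. Set $w=t(z^+-\nu^+)$.
> 3. If $\|H(w,t)\|\le\tau_k$ or $q_{t,a}(z^+)<-k$, **return** $w$.
> 4. Set $z\leftarrow z^+$ and go to Step 1.

**Lemma 4.** *Algorithm 1 terminates and does not increase $q_{t_k,a}$. For all sufficiently large $k$, its output satisfies $\|H(w,t_k)\|\le\tau_k$.*

*Proof.* The pair $(z^+,\nu^+)$ is complementary by Moreau's decomposition, so it is the pair (6) associated with $w$. Hence $\|H(w,t)\|\le2tL\|z^+-z\|$. The descent lemma gives

$$q_{t,a}(z^+)\le q_{t,a}(z)-\tfrac L2\|z^+-z\|^2 .$$

If the values stay at or above $-k$, the steps tend to zero and the first test is eventually met. By Assumption 1, $q_{t_k,a}>-k$ on $\mathcal Q$ for large $k$, so the second test is then never met. $\square$

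### 2.4 Phase II: Newton Steps of Adaptive Order

Suppose that $w$ is regular and that $J=\partial_wH(w,t)$ is nonsingular. Near $x=1$ there is a unique analytic curve $\omega(x)=\sum_j\omega_j(x-1)^j$ with

$$\omega(1)=w,\qquad H(\omega(x),tx)=x^3H(w,t). \tag{12}$$

For a positive integer $e$, expand $\omega(\sigma^e)=\sum_iv_{e,i}(\sigma-1)^i$. The target parameter $t^2$ corresponds to $\sigma=t^{1/e}$. We increase $e$ until the first neglected coefficient is small.

**Algorithm 2** Newton$(w,t,k)$

> 1. If $w$ is not regular or $J$ is singular, **fail**. Otherwise factorize $J$.
> 2. For $e=1,\dots,k$: if $\|v_{e,8e+1}\|\le t^8$, **return** $\hat w=\sum_{i=0}^{8e}v_{e,i}\,(t^{1/e}-1)^i$.
> 3. **Fail**.

Comparing coefficients in (12) gives, for each $j\ge1$, a linear system for $\omega_j$ with matrix $J$. Its right-hand side depends only on earlier coefficients. Power-series arithmetic applied to (5) produces it in $O(N^2+jN)$ operations.

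The $\omega_j$ do not depend on $e$, and $v_{e,i}$ is a linear combination of $\omega_0,\dots,\omega_i$. The weights are Taylor coefficients of $f_j=(\sigma^e-1)^j$. Each costs $O(1)$ operations through the identity $\sigma f_j'=je(f_j+f_{j-1})$. For a rejected $e$, only $v_{e,8e+1}$ is formed.

A call that stops at $e$ therefore uses one factorization, $8e+1$ solves, and $O((N+e)^3)$ operations in all. Here root extractions count as operations, and $A^TA$ and $A^Tb$ are formed once.

**Lemma 5.** *Let $\Phi$ be a branch of index $e^*$. There are $C,\bar t>0$ such that the following holds whenever $0<t\le\bar t$, $\|h\|\le1$, and $k\ge e^*$. On the input $w=\Phi(t,a+th)$, Algorithm 2 stops at $e=e^*$ and returns*

$$\hat w=\Phi(t^2,a+t^2\hat h),\qquad\text{where}\quad\|\hat h-h\|\le Ct^{1/E}.$$

*Proof.* Put $\varphi(t')=\Phi(t',a+t'h)$. By (7), $H(\varphi(t'),t')=t'^3h$. Hence $\omega(x)=\varphi(tx)$.

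The function $s\mapsto\varphi(s^E)$ is holomorphic and bounded on a fixed disc, uniformly in $h$. By Cauchy's estimates,

$$\varphi(t')=\sum_{\gamma\in\frac1E\mathbb Z,\ \gamma\ge0}d_\gamma t'^\gamma,\qquad\|d_\gamma\|\le M^{1+\gamma},$$

with $M$ independent of $h$. In terms of the coefficients of $\Phi$,

$$d_\gamma=\sum_{j=0}^{\lfloor\gamma\rfloor}\frac1{j!}D^jc_{\gamma-j}(a)[h,\dots,h]. \tag{13}$$

Fix $e\le e^*$, and let $\Gamma_e=\{0,\frac1e,\frac2e,\dots,8\}$. We have $\omega(\sigma^e)=\sum_\gamma d_\gamma t^\gamma\sigma^{e\gamma}$. The terms with $\gamma\in\Gamma_e$ are polynomials in $\sigma$ of degree at most $8e$, which the Taylor polynomial reproduces exactly. Writing $\hat w_e$ for the sum in Step 2, we obtain

$$v_{e,8e+1}=\sum_{\gamma\notin\Gamma_e}d_\gamma t^\gamma\binom{e\gamma}{8e+1}, \tag{14}$$

$$\hat w_e-\varphi(t^2)=\sum_{\gamma\notin\Gamma_e}d_\gamma t^\gamma\Big[\sum_{i=0}^{8e}\binom{e\gamma}{i}(t^{1/e}-1)^i-t^\gamma\Big]. \tag{15}$$

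Since $|\binom{e\gamma}i|\le(1+e\gamma)^i$, the factors multiplying $d_\gamma t^\gamma$ grow at most polynomially in $\gamma$. For any fixed $\gamma_1$, the part of either sum with $\gamma\ge\gamma_1$ is therefore $O(t^{\gamma_1})$, uniformly in $h$.

First let $e<e^*$. Let $\gamma_1$ be the least exponent that occurs in $\Phi$ and lies outside $\frac1e\mathbb Z$. Then $\gamma_1<8$. Subtracting an integer does not affect membership in $\frac1e\mathbb Z$. So (13) and Lemma 2(iii) show that $d_\gamma=0$ for all $\gamma<\gamma_1$ outside $\Gamma_e$, and that $d_{\gamma_1}=c_{\gamma_1}(a)\ne0$. Also $\binom{e\gamma_1}{8e+1}\ne0$, because $e\gamma_1$ is not an integer. By (14), $\|v_{e,8e+1}\|$ is at least a positive multiple of $t^{\gamma_1}$. Thus $e$ is rejected for small $t$.

Next let $e=e^*$. By (13), $d_\gamma=0$ for all $\gamma\le8$ outside $\Gamma_e$. Both (14) and (15) are then $O(t^{8+1/E})$. Thus $e^*$ is accepted for small $t$, and

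$$\|\hat w-\varphi(t^2)\|=O(t^{8+1/E}).$$

It remains to show that $\hat w$ lies on the same branch. The Lipschitz constant of $H(\cdot,t^2)$ is $O(t^{-2})$. Every $w'$ on the segment from $\varphi(t^2)$ to $\hat w$ therefore satisfies

$$H(w',t^2)=t^6h',\qquad\|h'-h\|=O(t^{1/E}).$$

By (7), $w'$ is a zero of $H_{a'}(\cdot,t^2)$ for $a'=a+t^2h'$, and $a'\in B$ for small $t$. The triples $(w',t^2,a')$ trace a continuous path in the union of the graphs of the branches. These graphs are the connected components of their union. The path starts on the graph of $\Phi$, so it ends there. $\square$

## 3 The Two-Phase Algorithm

A nonconvex problem can have poor stationary points, so we allow an optional safeguard. *Reference points* are points $y^{(k)}\in\mathcal F$ such that $q(y^{(k)})$ is nonincreasing and $\|y^{(k)}\|=O(k)$. We put $\mu=\lim_kq(y^{(k)})$, which is finite by Assumption 1. If no reference points are used, we put $\mu=\infty$.

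For (1), the simplest choice is $y^{(k)}=z^{(0)}$. Another choice is the best of the first $k$ points of a dense sequence $p_j\in\mathcal Q$ with $\|p_j\|\le j$. This exhaustive search costs one function evaluation per iteration and gives $\mu=\inf_{\mathcal Q}q$.

**Algorithm 3** TwoPhase$(a,z^{(0)})$

> **Input:** an anchor $a$, a point $z^{(0)}\in\mathcal Q$, and optionally reference points. Set $w^{(0)}=t_0z^{(0)}$.
>
> For $k=0,1,\dots$:
>
> 1. Call $\hat w\leftarrow$ Newton$(w^{(k)},t_k,k)$.
> 2. Set $w^{(k+1)}=\hat w$ if the call succeeds and both of the following hold:
> $$\|H(\hat w,t_{k+1})\|\le\tau_{k+1},\qquad q\big(P(\hat w)/t_{k+1}\big)\le q(y^{(k+1)})+2^{-k}.$$
> 3. Otherwise set $w^{(k+1)}=$ PG$(y^{(k+1)},k+1)$.
>
> Without reference points, omit the second test and start Step 3 from $z^{(k)}$.

The iterates $(z^{(k)},\nu^{(k)})$ are obtained from $(w^{(k)},t_k)$ by (6). They satisfy the conic and complementarity conditions exactly. Following the thresholding principle of Facchinei, Fischer, and Kanzow [8], we define the working sets

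$$\mathcal W_0^{(k)}=\{\ell\mid z^{(k)}[\ell]_{n_\ell}\le2^{-k}\},\qquad \mathcal W_+^{(k)}=\{\ell\notin\mathcal W_0^{(k)}\mid z^{(k)}[\ell]_{n_\ell}-\|\overline{z^{(k)}[\ell]}\|\le2^{-k}\}.$$

**Proposition 1.** *Suppose that Assumption 1 holds. For almost every $a$, every run of Algorithm 3 satisfies $\limsup_kq(z^{(k)})\le\mu$. Moreover, there are a branch $\Phi$, of index $e\le\bar e$, and a $K<\infty$ such that the following hold for $k\ge K$.*

*(i) Algorithm 2 stops at $e$, and its output is accepted.*

*(ii) $w^{(k)}=\Phi(t_k,a_k)$ for some $a_k$ with $\|a_k-a\|\le t_k$.*

*(iii) The sets $\mathcal A_0(z^{(k)})$ and $\mathcal A_+(z^{(k)})$ do not depend on $k$.*

*Finally, either $\|z^{(k)}\|\to\infty$, or $z^{(k)}$ converges R-quadratically to a point $z^*$. In the second case $\mathcal W_0^{(k)}=\mathcal A_0(z^*)$ and $\mathcal W_+^{(k)}=\mathcal A_+(z^*)$ for all large $k$.*

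*Proof.* Suppose that reference points are used. An iterate produced by Step 3 satisfies

$$q(z^{(k)})\le q_{t_k,a}(z^{(k)})\le q(y^{(k)})+\tfrac{t_k}2\|y^{(k)}-a\|^2 .$$

Together with the second test in Step 2, this gives $\limsup_kq(z^{(k)})\le\mu$. Without reference points the inequality is trivial.

By Lemma 4 and the first test, $\|H(w^{(k)},t_k)\|\le\tau_k$ for all large $k$. Put $h_k=t_k^{-3}H(w^{(k)},t_k)$ and $a_k=a+t_kh_k$, so that $\|h_k\|\le1-2^{-k}$. By (7) and Lemma 2(i), $w^{(k)}=\Phi(t_k,a_k)$ for some branch $\Phi$, which at this stage may depend on $k$.

By (9), on each branch $q(Z(t,a'))$ has a limit $v\in[-\infty,\infty]$ as $t\downarrow0$ with $\|a'-a\|\le t$. There are finitely many branches, and those with $v>\mu$ are visited only finitely often.

Consider a large $k$, so that the current branch has $v\le\mu$. By Lemma 5, Algorithm 2 stops at the index of this branch and returns $\hat w=\Phi(t_{k+1},a+t_{k+1}\hat h)$, with

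$$\|\hat h\|\le1-2^{-k}+Ct_k^{1/E}\le1-2^{-k-1}.$$

Since $H(\hat w,t_{k+1})=t_{k+1}^3\hat h$, the first test is passed. If reference points are used, then (9) for $v=-\infty$, or (10) for finite $v$, gives

$$q(P(\hat w)/t_{k+1})\le\mu+O(t_{k+1}^{1/E})\le q(y^{(k+1)})+2^{-k}.$$

So the second test is passed as well.

All thresholds on $k$ can be chosen common to the finitely many branches. Induction and Lemma 3 now give (i) and (ii). Part (iii) holds because $\Phi$ is regular throughout the connected set $\Omega$.

If a negative exponent occurs in $Z$, then $\|z^{(k)}\|\to\infty$ by (9). Otherwise (10) gives $\|z^{(k)}-z^*\|=O(t_k^{1/E})$ for some $z^*$. This error is $o(2^{-k})$. Each quantity tested in the working sets is therefore eventually at most $2^{-k}$ if it vanishes at $z^*$, and eventually larger if it does not. $\square$

We can now prove the main result.

**Theorem 1.** *Let $G$ be any symmetric matrix, and suppose that $q\not\equiv0$ is bounded below on $\mathcal Q$. For almost every anchor $a$ and every $z^{(0)}\in\mathcal Q$, Algorithm 3 applied to (1) has the following properties.*

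*(i) It takes finitely many projected-gradient steps, and the active sets of its iterates are eventually constant. For a fixed $e\le\bar e$, every sufficiently late iteration uses one factorization of order $N$, $8e+1$ solves, and $O((N+e)^3)$ operations, apart from generating any reference points.*

*(ii) The values $q(z^{(k)})$ converge R-quadratically to a number $q_\infty\le\min\{\mu,0\}$. The residuals $Gz^{(k)}+g-\nu^{(k)}$ converge R-quadratically to zero.*

*(iii) Either $\|z^{(k)}\|\to\infty$, or $(z^{(k)},\nu^{(k)})$ converges Q-quadratically to a KKT pair $(z^*,\nu^*)$. In the second case the working sets equal $\mathcal A_0(z^*)$ and $\mathcal A_+(z^*)$ after finitely many iterations.*

*(iv) The second case of (iii) holds if $\{z\in\mathcal Q\mid q(z)\le c\}$ is bounded for some $c>\min\{\mu,0\}$. It also holds if $G$ is positive semidefinite and (1) has a solution.*

*(v) If $G$ is positive semidefinite, or if $\mu=\inf_{\mathcal Q}q$, then $q_\infty=\inf_{\mathcal Q}q$, whether or not the infimum is attained. The limit $z^*$, when it exists, is then a global minimizer.*

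*Proof.* Every point $z$ of a KKT pair lies on the boundary of $\mathcal Q$ or satisfies $Gz+g=0$. These points form a null set, and we take $a$ outside it.

(i) This follows from Proposition 1, Lemma 4, and the operation count in Section 2.4.

(ii) For large $k$, the point $w^{(k)}$ is a zero of $H_{a_k}(\cdot,t_k)$. By (8),

$$\inf_{\mathcal Q}q\le q(z^{(k)})\le-\tfrac{t_k}2\|z^{(k)}\|^2+\tfrac{t_k}2\|a_k\|^2 .$$

The values are thus bounded, and by (9) no negative exponent occurs in $q(Z)$. Hence $q(z^{(k)})=q_\infty+O(t_k^{1/E})$. The displayed bound and Proposition 1 give $q_\infty\le\min\{\mu,0\}$. The same bound shows that $t_k\|z^{(k)}\|^2$ is bounded. Consequently,

$$Gz^{(k)}+g-\nu^{(k)}=-t_k(z^{(k)}-a_k)=O(t_k^{1/2}). \tag{16}$$

(iii) Suppose that $\|z^{(k)}\|$ does not tend to infinity. Proposition 1 gives $z^{(k)}\to z^*$ and the claim about the working sets. By (16), $\nu^{(k)}\to\nu^*=Gz^*+g$, and the limit satisfies (2).

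Let $u^{(k)}=z^{(k)}-\nu^{(k)}$ and $u^*=z^*-\nu^*$. Since $z=P(u)$ and $\nu=P(-u)$ for these pairs, the error $\delta_k=\|u^{(k)}-u^*\|$ is within constant factors of the error in $(z^{(k)},\nu^{(k)})$.

We have $u^{(k)}=U(t_k,a_k)$ with $U=\Phi/t$. This sequence is bounded, so no negative exponent occurs in $U$. As in (10),

$$u^{(k)}-u^*=U(t_k,a)-u^*+O(t_k).$$

If $U(t,a)-u^*$ has leading exponent $\beta\in(0,1)$, then $\delta_k=\Theta(t_k^\beta)$. Otherwise $\delta_k=O(t_k)$. In that case, subtracting (2) from (16) gives $t_k\|z^{(k)}-a_k\|=O(\delta_k)$. Since $z^*\ne a$, we get $\delta_k=\Theta(t_k)$.

In both cases $\delta_k=\Theta(t_k^\beta)$ for some $\beta\in(0,1]$. Since $t_{k+1}=t_k^2$, it follows that $\delta_{k+1}=O(\delta_k^2)$.

(iv) and (v). The claims about the level set and about $\mu=\inf_{\mathcal Q}q$ follow from (ii). If $G$ is positive semidefinite, then $z^{(k)}$ minimizes $q_{t_k,a_k}$ over $\mathcal Q$ for large $k$. Thus, for every $y\in\mathcal Q$,

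$$q(z^{(k)})+\tfrac{t_k}2\|z^{(k)}-a_k\|^2\le q(y)+\tfrac{t_k}2\|y-a_k\|^2 .$$

Letting $k\to\infty$ gives $q_\infty\le q(y)$. If $y$ solves (1), the inequality also gives $\|z^{(k)}-a_k\|\le\|y-a_k\|$, so the iterates are bounded. $\square$

The order of the step adapts to the degeneracy of the limit. Suppose that $u^*$ is regular and that $F(u)=\nabla q(P(u))-P(-u)$ has a nonsingular Jacobian there. The implicit function theorem, applied to $F(u)+t(P(u)-a)=0$, shows that $U(t,a)$ is analytic at $t=0$. Hence $e=1$.

With one cone and any number of bounds, (3) gives $e\le2N$. A late iteration then costs $O(N^3)$ operations, the order of a dense Newton step, however degenerate the limit is.

## 4 Additional Linear Constraints

Problem (4) need not have multipliers, even when it is convex and $\mathcal F$ is compact. An example is the minimization of $z_1$ over $\mathcal Q_3$ subject to $z_2=z_3=1$. We therefore call $z^*\in\mathcal F$ *stationary* if $\nabla q(z^*)^T(y-z^*)\ge0$ for all $y\in\mathcal F$.

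**Theorem 2.** *Suppose that either*

*(a) $\mathcal F$ is nonempty and bounded, and $G$ is any symmetric matrix; or*

*(b) $G$ is positive semidefinite, and (4) has a KKT point.*

*Then, for almost every $a$, Algorithm 3 satisfies Theorem 1(i), and $z^{(k)}$ converges R-quadratically to a stationary point $z^*$ with $q(z^*)\le\mu$. The working sets equal the active sets of $z^*$ after finitely many iterations. The point $z^*$ is a global minimizer if $G$ is positive semidefinite or $\mu=\inf_{\mathcal F}q$.*

*Proof.* We first verify Assumption 1 and the boundedness of the iterates.

In case (a), the recession cone $\{z\in\mathcal Q\mid Az=0\}$ is trivial. Hence $\|z\|\le C\|Az\|$ on $\mathcal Q$ for some $C$, and Assumption 1 holds for large $\rho$. By Proposition 1(ii) and Lemma 1, $Az^{(k)}$ is bounded, and hence so is $z^{(k)}$.

In case (b), there are $z^\circ\in\mathcal F$ and a multiplier $\pi$ with $q(z)+\pi^T(Az-b)\ge q(z^\circ)$ on $\mathcal Q$. Therefore

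$$q(z)+\tfrac1{2t}\|Az-b\|^2\ge q(z^\circ)-\tfrac t2\|\pi\|^2\qquad(z\in\mathcal Q,\ t>0),$$

which gives Assumption 1. For large $k$, the point $z^{(k)}$ minimizes the convex function $q_{t_k,a_k}$ over $\mathcal Q$. Comparing it with $z^\circ$ yields $\|z^{(k)}-a_k\|^2\le\|z^\circ-a_k\|^2+\|\pi\|^2$.

In both cases Proposition 1 and Section 2.4 now give the cost, the convergence, the identification, and $q(z^*)\le\mu$.

For $y\in\mathcal F$ we have $(\nu^{(k)})^T(y-z^{(k)})\ge0$, and $\nu^{(k)}=\nabla q_{t_k,a_k}(z^{(k)})$ for large $k$. Thus

$$\big(\nabla q(z^{(k)})+t_k(z^{(k)}-a_k)\big)^T(y-z^{(k)})\ge\|Az^{(k)}-b\|^2/t_k\ge0 .$$

The left-hand side is bounded, so $Az^*=b$. Passing to the limit shows that $z^*$ is stationary. The last claim follows from convexity or from $q(z^*)\le\mu$. $\square$

## 5 Conclusions

Finite identification and quadratic convergence, established in [9] for convex and strictly complementary problems, can be achieved by a modified two-phase method without either hypothesis. For almost every anchor, it suffices that the objective be bounded below and the iterates be bounded. If the iterates are unbounded, the objective values and residuals still converge R-quadratically. Linear constraints with a nonempty bounded feasible set can be added without a constraint qualification, with an R-quadratic rate.

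For a nonconvex objective the limit is in general only stationary, unless a minimizing sequence of reference points is supplied. Our bound on the number of solves per iteration is exponential in the number of cones, and we do not know whether some method achieves a polynomial bound for all nonconvex instances. We have not implemented the method, and its behavior in finite precision remains to be studied.
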